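\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\IKL}{D_{\mathrm{IKL}}}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\Dall}{D_{\mathrm{do}}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Do}{\mathrm{do}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sQ}{\mathscr{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ikl}{\IKL(\sP_{\cE}\Vert\sQ)}

\title{On the Zero Set and the Stability of the\\ Interventional Kullback-Leibler Divergence}
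\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causal model is judged by its fit to a few environments, but it is meant to be used under interventions that nobody has tried. The Interventional Kullback-Leibler (IKL) divergence measures this fit. The known conditions under which it vanishes only at the ground truth assume faithfulness, and they say nothing about a fit that is merely good.

We determine exactly which intervention targets suffice when faithfulness is dropped. For positive densities and generic mechanism shifts, a vanishing IKL divergence certifies a model against every possible ground truth if and only if no variable is always intervened upon and the targets separate every edge of the transitive reduction of the model's graph. A refinement interpolates between this criterion and the covered-edge criterion of the faithful case. We then characterize the targets for which the certificate is uniformly stable: they must separate every edge. In that case, for discrete models with bounded in-degree and probabilities bounded below, the IKL divergence over randomized experiments bounds the error under all hard interventions. The bound does not otherwise depend on the number of variables, and the two models need not share a causal order.
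\end{abstract}

\section{Introduction}
Data from several environments carry information about causal structure that a single distribution does not. If the environments arise from a ground truth $\sP$ by changing some of its mechanisms, an estimate $\sQ$ can be tested by asking whether it explains them through changes at the same variables. \citet{wildberger} turned this test into a number, the Interventional Kullback-Leibler divergence $\ikl$. Their main theorem gives a sufficient condition on the intervention targets, in terms of directed paths in the graph of $\sQ$, for the equivalence
\begin{equation}\label{eq:goal}
\ikl=0\quad\Longleftrightarrow\quad\sP=\sQ .
\end{equation}
The condition can be checked without knowing $\sP$. The theorem, however, also assumes that the unknown model and its interventional distributions are faithful to the unknown graph, and that the observational distribution is among the environments. When the truth is unfaithful, the condition does not imply \eqref{eq:goal}, even for three Gaussian variables (Example~\ref{ex:chain}).

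In this paper we find the necessary and sufficient condition for \eqref{eq:goal} when neither model is required to be faithful. A target \emph{separates} an edge if it contains exactly one of its endpoints. Under faithfulness, it is known that the edges to be separated are the covered edges \citep{choo}. Without faithfulness they turn out to be the edges of the transitive reduction. If a small divergence is to guarantee a small error, uniformly in the mechanisms, then all edges must be separated. Each of these conditions involves only the targets and the graph of the estimate.

Section~\ref{sec:setting} fixes the setting and the one assumption we need on the shifts. Section~\ref{sec:main} reviews related work and presents the results, first for a vanishing and then for a small divergence. Section~\ref{sec:discussion} discusses consequences and limitations. Our contributions are the following.
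\begin{itemize}
\item We show what $\ikl=0$ identifies without faithfulness and without observational data: the product of the mechanisms over each group of variables that are always targeted together (Theorem~\ref{thm:blocks}).
\item We give a necessary and sufficient condition for \eqref{eq:goal} against arbitrary ground truths. For a faithful estimate and every $k$, we also give one against ground truths with at most $k$ more edges than the estimate (Theorem~\ref{thm:main}). For positive densities, the case $k=0$ already contains the theorem of \citet{wildberger}.
\item We characterize the targets for which a small IKL divergence uniformly implies closeness under all hard interventions, and prove a dimension-free inequality for them (Theorem~\ref{thm:stable}). No lower bound on the strength of any dependence is required.
\end{itemize}

\section{Problem Setting and Preliminaries}\label{sec:setting}

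\subsection{Causal terminology}
Let $V=\{1,\dots,d\}$. Each variable $X_i$ takes values in a standard Borel space $\mathcal X_i$ with a $\sigma$-finite reference measure that is not concentrated on one point, such as Lebesgue or counting measure. Densities refer to the product measure, and identities between them hold almost everywhere. A function is \emph{free of} $x_v$ if it equals, almost everywhere, a function that does not involve $x_v$.

\begin{definition}[Causal model]\label{def:model}
A causal model $\sP=(P,G_P)$ consists of a DAG $G_P$ on $V$, with parent sets $\pa_P(i)$ and $|G_P|$ edges, and a distribution $P$ with density $\prod_i p_i(x_i\mid x_{\pa_P(i)})$. The \emph{mechanisms} $p_i$ are strictly positive conditional densities, and no $p_i$ is free of one of its parents. For $S\subseteq V$ we write $p_S=\prod_{i\in S}p_i$. The notation for $\sQ=(Q,G_Q)$ is analogous.
\end{definition}

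\noindent The requirement on the parents is causal minimality, and it can always be met by deleting idle edges. With it, $\sP=\sQ$ holds exactly when $p_i=q_i$ for all $i$. A model is \emph{faithful} if every conditional independence of its distribution corresponds to a $d$-separation in its graph. We assume faithfulness only where we say so.

\subsection{Multi-environment data}
\begin{assumption}[Mechanism shifts]\label{ass:env}
There is a finite nonempty set $\cE$ of environments. Each $e\in\cE$ has a known target $I_e\subseteq V$, and its distribution $P^e$ has density
\[
p^e=p_{V\setminus I_e}\prod_{i\in I_e}\tilde p^{\,e}_i(x_i\mid x_{\pa_P(i)}),
\]
where the \emph{shifts} $\tilde p^{\,e}_i$ are conditional densities, not necessarily positive.
\end{assumption}

\noindent We call $\cI=\{I_e:e\in\cE\}$ the \emph{design}, and put $\cE_j=\{e:j\notin I_e\}$. Several environments may share a target. An intervention is \emph{perfect} if its shifts do not depend on the parents. On finite spaces this includes the hard interventions $\Do(x_I)$. We say that a conditional density $\kappa(x_j\mid x_Z)$ \emph{fits} a distribution $R$ if it is a version of $R(X_j\mid X_Z)$.

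\begin{definition}[IKL divergence; \citealp{wildberger}]
Let $\hat P^e=\prod_j P^e(X_j\mid X_{\pa_Q(j)})$. Then
\[
\ikl=\frac1{|\cE|}\sum_{e\in\cE}\bigg[\sum_{j\notin I_e}\Ex_{P^e}\KL\big(P^e(X_j\mid X_{\pa_Q(j)})\,\Vert\, q_j\big)+\KL(P^e\Vert\hat P^e)\bigg].
\]
\end{definition}

\noindent Thus $\ikl=0$ if and only if every $P^e$ is Markov to $G_Q$ and $q_j$ fits $P^e$ whenever $j\notin I_e$. In particular, $\sP=\sQ$ always implies $\ikl=0$.

For the converse, some condition on the shifts cannot be avoided. Let $G_P$ be $1\to2$ with $X_1$ ternary and $X_2$ binary, and let $\cI=\{\emptyset,\{1\}\}$. The law of $X_1$ has two degrees of freedom, so it can be changed without changing the law of $X_2$. For such a shift the reversed model has divergence zero. The next definition excludes shifts that are tuned to the model in this way. It does not exclude cancellations within the model.

\begin{definition}[Generic environments]\label{def:generic}
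The environments are \emph{generic} for $\sP$ if the following holds for all $j\in V$ and $Z\subseteq V\setminus\{j\}$. Any $\kappa(x_j\mid x_Z)$ that fits $P^e$ for all $e\in\cE_j$ also fits every perfect intervention on $\sP$ with a target $I_e$, $e\in\cE_j$.
\end{definition}

\noindent \citet{wildberger} assume instead that $\emptyset\in\cI$ and that the \emph{environments are faithful}. This means that $P(X_j\mid X_Z)$ fits $P^e$ only if $Z$ $d$-separates $j$ from $e$ in the graph obtained from $G_P$ by adding a node $e$ with edges into $I_e$. Our assumption is weaker, and it can be met by every model.

\begin{lemma}\label{lem:generic}
Let $\sP$ be any causal model.
\begin{enumerate}
\item[(i)] If $\emptyset\in\cI$ and the environments are faithful, they are generic.
\item[(ii)] If the spaces are finite and the environments include $\Do(x_I)$ for all $I\in\cI$ and all $x_I$, they are generic.
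\item[(iii)] Fix targets $(I_e)_{e\in\cE}$ such that $\emptyset\in\cI$, or such that $|\cE_j|\ne1$ for all $j$. Then generic perfect shifts exist. On finite spaces, Lebesgue-almost every choice of shifts is generic, and so is almost every choice of perfect shifts.
\end{enumerate}
\end{lemma}

\section{The IKL divergence without faithfulness}\label{sec:main}
After reviewing earlier results, we describe what a vanishing divergence reveals under a given design. From this we derive the exact criterion for \eqref{eq:goal}, and finally we pass to small divergences. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Related Work}
\citet{hauser12} and \citet{yang} characterize when two graphs admit the same families of interventional distributions, for perfect and for general interventions respectively. \citet{brouillard} show that, under interventional faithfulness, a penalized likelihood score closely related to the IKL divergence recovers this equivalence class. Building on \citet{chickering95}, \citet{choo} prove that the class is a single graph exactly when the targets separate every covered edge. Together these works essentially settle \eqref{eq:goal} in the faithful case, and we claim no novelty for the criterion in Corollary~\ref{cor:faithful}. They do not decide whether a particular family of distributions could also come from an inequivalent graph to which it is unfaithful.

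Faithfulness has been relaxed in other ways. \citet{raskutti} assume that the true graph is a sparsest representation of the observational distribution. \citet{hyttinen} identify linear models, with cycles and confounders, from experiments that separate all ordered pairs of variables. \citet{mazaheri} learn a DAG from $O(d^2)$ hard interventions, assuming that an intervention changes the marginals of its ``most immediate children''. These are the children in the transitive reduction, which is also a tool in the algorithms of \citet{kocaoglu}. Our question differs from theirs in that the model and an arbitrary design are given, and we ask whether this design certifies this model.

The closest quantitative result is due to \citet{acharya}. They control the distance between two models under all interventions by means of $O(\log d)$ covering interventions. They allow bounded confounding and need no positivity, but the union of the two graphs must be acyclic. We allow the graphs to orient edges in opposite ways, which is the main difficulty in our proof. The estimation bound of \citet[Theorem~22]{wildberger} concerns only the environments in $\cE$.

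We borrow three ideas. Reversing an edge by Bayes' rule is the arc reversal of \citet{shachter}. Transforming one graph into another by starting from a sink of the second is the strategy of \citet{chickering02}. The polynomial argument for Lemma~\ref{lem:generic}(iii) follows \citet{meek}.

\subsection{What a vanishing IKL divergence identifies}
\begin{definition}[Signatures and blocks]
The \emph{signature} of $i\in V$ is $\sig(i)=\{I\in\cI:i\in I\}$. A \emph{block} is a maximal set of variables with the same signature. The design \emph{separates} an edge if its endpoints lie in different blocks. Following \citet{hauser12}, the design is \emph{conservative} if no variable lies in all targets.
\end{definition}

\noindent The divergence leaves the intervened mechanisms unconstrained. Under genericity it nevertheless forces the two models to agree on the whole untouched part of each environment.

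\begin{lemma}\label{lem:kernel}
If the environments are generic for $\sP$ and $\ikl=0$, then $p_{V\setminus I}=q_{V\setminus I}$ for every $I\in\cI$.
\end{lemma}

\noindent After taking logarithms, these are $|\cI|$ linear equations, while a conservative design can have $2^{|\cI|}-1$ blocks. Acyclicity and normalization supply the missing information.

\begin{theorem}[Block mechanisms]\label{thm:blocks}
Let $\cI$ be conservative. If the environments are generic for $\sP$ and $\ikl=0$, then
\begin{equation}\label{eq:blocks}
p_B=q_B\qquad\text{for every block }B .
\end{equation}
Conversely, \eqref{eq:blocks} implies $\ikl=0$ whenever the interventions are perfect.
\end{theorem}
\begin{proof}[Proof sketch]
We sort a causal order of $\sQ$ into one of $\sP$ by adjacent swaps, working from the last variable of $\sP$ backwards. If the two swapped variables lie in different blocks, Lemma~\ref{lem:kernel} forces the later mechanism to ignore the earlier variable. If they lie in the same block, we apply Bayes' rule. Neither step changes any $q_B$.
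\end{proof}

\noindent Theorem~\ref{thm:blocks} gives partial identification for every conservative design. We get $P=Q$ even when $P$ is not observed. The estimate is correct under every perfect intervention on a union of blocks. A variable that is alone in its block has the correct parents and the correct mechanism.

\subsection{When a vanishing IKL divergence identifies the model}
It remains to see when the products $q_B$ can be factored in another way.

\begin{definition}[Hasse edges and their cost]
An edge $i\to j$ of $G_Q$ is a \emph{Hasse edge} if it is the only directed path from $i$ to $j$, that is, if it belongs to the transitive reduction. Its \emph{cost} is
\[
\cost(i\to j)=|\pa_Q(i)\setminus\pa_Q(j)|+|\pa_Q(j)\setminus(\pa_Q(i)\cup\{i\})| .
\]
\end{definition}

\noindent The cost counts the edges that an arc reversal adds. The Hasse edges of cost zero are the \emph{covered} edges, those with $\pa_Q(j)=\pa_Q(i)\cup\{i\}$. (A covered edge is a Hasse edge, since a second path would pass through a parent of $i$ and close a cycle.)

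\begin{lemma}\label{lem:witness}
Suppose that \eqref{eq:blocks} holds and $\sP\neq\sQ$. Then $G_Q$ has a Hasse edge that is not separated. If $\sQ$ is faithful, it has such an edge of cost at most $|G_P|-|G_Q|$.
\end{lemma}

\noindent This leads to our main result.

\begin{theorem}[Exact criterion]\label{thm:main}
Let $\sQ$ be a causal model, $\cI$ a design and $k\in\{0,1,2,\dots\}\cup\{\infty\}$. If $k<\infty$, assume that $\sQ$ is faithful. The following are equivalent.
\begin{enumerate}
\item[(a)] For every causal model $\sP$ with $|G_P|\le|G_Q|+k$, and all environments with design $\cI$ that are generic for $\sP$,
\[
\ikl=0\quad\Longleftrightarrow\quad\sP=\sQ .
\]
\item[(b)] The design is conservative and separates every Hasse edge of $G_Q$ of cost at most $k$.
\end{enumerate}
If (b) fails, there is a model $\sP\ne\sQ$ with $|G_P|\le|G_Q|+k$ that agrees with $\sQ$ under every perfect intervention on every $I\in\cI$.
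\end{theorem}
\begin{proof}[Proof sketch]
Theorem~\ref{thm:blocks} and Lemma~\ref{lem:witness} show that (b) implies (a). If (b) fails, we either alter a mechanism that is always intervened upon or reverse an unseparated Hasse edge.
\end{proof}

\noindent For $k=\infty$, neither model is restricted beyond Definition~\ref{def:model}. For finite $k$, faithfulness is asked only of the known model $\sQ$, and $k$ expresses how much we know about the truth. The earlier setting lies at the end $k=0$ of this scale.

\begin{corollary}[The faithful case]\label{cor:faithful}
Let $\sP$, $\sQ$ and the environments be faithful, and let $\emptyset\in\cI$. Then \eqref{eq:goal} holds if every covered edge of $G_Q$ is separated. This is the case under the condition of \citet[Theorem~19]{wildberger}, which asks for each edge $i\to j$ of $G_Q$ that some environment $e$ satisfy one of the following:
\begin{enumerate}
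\item[(i)] $j\notin I_e$, and a directed path in $G_Q$ leads from $I_e$ to $i$ and avoids $\pa_Q(j)\setminus\{i\}$;
\item[(ii)] $i\notin I_e$, and a directed path in $G_Q$ leads from $I_e$ to $j$ and avoids $\pa_Q(i)$.
\end{enumerate}
Paths of length zero are allowed.
\end{corollary}

\begin{example}\label{ex:chain}
Let $N_1,N_2,N_3$ be independent standard Gaussians, and let $\sQ$ be the chain
\[
X_1=N_1,\qquad X_2=X_1+N_2,\qquad X_3=X_2+N_3 .
\]
The edge $1\to2$ has cost $0$, and $2\to3$ has cost $1$. The design $\{\emptyset,\{2,3\}\}$ violates the path condition at $2\to3$, yet suffices in the faithful case. The design $\{\emptyset,\{1\}\}$ satisfies the path condition, yet fails for $k=1$. Indeed, the unfaithful model
\[
X_1=N_1,\qquad X_3=X_1+\sqrt2\,N_3,\qquad X_2=\tfrac12(X_1+X_3)+N_2/\sqrt2
\]
has the same law of $(X_2,X_3)$ given $X_1$. The divergence is therefore zero for every shift of $X_1$, although $X_2$ now has no effect on $X_3$. The design $\{\emptyset,\{2\}\}$ certifies $\sQ$ against every ground truth.

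The last design also certifies the unfaithful estimate obtained by changing the third equation of $\sQ$ to $X_3=X_2-X_1+N_3$. The new edge $1\to3$ is not separated, but it is not a Hasse edge.
\end{example}

\subsection{What a small IKL divergence guarantees}
An estimated model never has divergence exactly zero, so we now ask for a robust form of \eqref{eq:goal}. Let all $\mathcal X_i$ be finite. Denote by $\mathcal M(b,\Delta)$ the class of models with in-degrees at most $\Delta$ and all conditional probabilities at least $b>0$. Since edges may be arbitrarily weak, we compare predictions and not graphs:
\[
\Dall(\sP,\sQ)=\max_{T\subseteq V}\ \max_{x_T}\ \TV\big(P^{\Do(x_T)},Q^{\Do(x_T)}\big).
\]
We run one \emph{randomized experiment} per target, in which the targeted variables receive uniformly random values. Formally, $\cE=\cI\times\prod_i\mathcal X_i$, and the environment $(I,x)$ is $\Do(x_I)$. These environments are generic by Lemma~\ref{lem:generic}(ii). By the chain rule, the term of $(I,x)$ in the IKL divergence is $\KL(P^{\Do(x_I)}\Vert Q^{\Do(x_I)})$ \citep[Theorem~16]{wildberger}. Writing $\lambda_i$ for the uniform distribution on $\mathcal X_i$, we get
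\begin{equation}\label{eq:randomized}
|\cI|\cdot\ikl=\sum_{I\in\cI}\KL\big(\lambda_I\,p_{V\setminus I}\,\Vert\,\lambda_I\,q_{V\setminus I}\big).
\end{equation}
Two parameters of a conservative design enter the bound. Let $c$ be the least positive number of targets whose intersection is empty. Let $h$ be the largest number of distinct signatures that form a chain under inclusion. Both are at most $|\cI|$. Moreover, $c=1$ if $\emptyset\in\cI$, and $c,h\le2$ if the targets are pairwise disjoint, for instance single variables.

\begin{theorem}[Stability]\label{thm:stable}
Consider randomized experiments with design $\cI$.
\begin{enumerate}
\item[(i)] There is a constant $C$, depending only on $b$ and $\Delta$, with the following property. If $\sP,\sQ\in\mathcal M(b,\Delta)$, and $\cI$ is conservative and separates every edge of $G_Q$, then
\[
\Dall(\sP,\sQ)^2\le (Cc)^{2h}\,|\cI|\cdot\ikl .
\]
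\item[(ii)] Let $G$ be a DAG with in-degrees at most $\Delta$, and let $b<\min_i1/|\mathcal X_i|$. Suppose that $\cI$ is not conservative or leaves an edge of $G$ unseparated. Then there are $\sP,\sQ_1,\sQ_2,\ldots\in\mathcal M(b,\Delta)$, where every $\sQ_n$ has graph $G$, such that $\IKL(\sP_\cE\Vert\sQ_n)\to0$ and $\lim_n\Dall(\sP,\sQ_n)>0$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
To each pair of variables on which the two causal orders disagree we attach a conditional mutual information. The row sums of the resulting matrix measure how far the mechanisms of $\sP$ violate the order of $\sQ$, and the column sums measure the reverse. An edge that violates the other order is either exposed directly by an experiment, or its contribution passes to a variable whose signature is no larger. Along edges of $G_Q$ the signature strictly decreases, so the process ends after $h$ rounds. Both models are then close to a third one that respects both orders. Part (ii) follows by making all edges but one weak.
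\end{proof}

\noindent The design in (i) is chosen from $G_Q$ alone and need not separate the edges of $G_P$. The factor $|\cI|$ undoes the averaging in the IKL divergence and cannot be removed: if all $d$ single variables are targets and the models differ by the reversal of an isolated edge, only two terms of \eqref{eq:randomized} are nonzero. The bound on the in-degree of $G_P$ is needed too. Let $\sQ$ be uniform on $\{0,1\}^d$, let $\cI=\{\emptyset\}$, and let $\sP$ bias $X_d$ only when all other variables equal $1$. Then the divergence is $O(2^{-d})$ while $\Dall$ is constant.

\section{Discussion}\label{sec:discussion}
For conservative designs, the edges that must be separated depend on what is asked of the certificate. Covered edges suffice for a faithful estimate if the truth is no denser. Hasse edges are needed against an arbitrary truth, and all edges are needed for uniform stability.

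\paragraph{Planning a validation}
Let $\chi$ be the chromatic number of the graph on $V$ formed by the edges to be separated. The smallest suitable design has exactly $\lceil\log_2(\chi+1)\rceil$ targets, counting $\emptyset$ if it is used. This is the usual coloring argument \citep{hauser14}. The signatures of a suitable design are proper subsets of $\cI$ that color the graph properly. Conversely, a proper coloring by proper subsets of $\{1,\dots,m\}$ defines $m$ targets. For a complete DAG with $d\ge2$, two targets thus give a certificate against every ground truth, while stability requires $\lceil\log_2(d+1)\rceil$. For in-degree at most $\Delta$, greedy coloring gives $\chi\le\Delta+1$. A design with at most $\lceil\log_2(\Delta+2)\rceil$ targets then achieves $\Dall^2\le C'\,\ikl$ with $C'$ depending only on $b$ and $\Delta$.

\paragraph{Limitations and open questions}
All our results assume known targets, positive mechanisms and no hidden confounders. Theorem~\ref{thm:stable} is proved for finite spaces and randomized experiments, and a version for soft shifts would need a quantitative form of Definition~\ref{def:generic}. We have not optimized $C$, which is exponential in $\Delta$. We do not know whether the dependence on $c$ and $h$ is necessary.

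\appendix
\section{Full proofs}\label{app:proofs}

An \emph{ordered system} is a linear order of $V$ together with a strictly positive conditional density of each variable given its predecessors. A causal model with a topological order is an ordered system. Integrating out variables in reverse order shows that $\int q_S\,dx_S=1$ for every ordered system $(q_j)$ and every $S\subseteq V$. We modify densities on null sets without comment.

If $j$ immediately follows $v$, the \emph{Bayes swap} exchanges their positions and replaces $q_v,q_j$ by
\[
q_j'=\int q_v\,q_j\,dx_v,\qquad q_v'=\frac{q_v\,q_j}{q_j'} .
\]
The result is again an ordered system, and $q_v'q_j'=q_vq_j$.

\subsection{Proof of Lemma~\ref{lem:generic}}
\begin{proof}
(i) Suppose $\kappa$ fits $P^e$ for all $e\in\cE_j$. Since $\emptyset\in\cI$, it equals $p(x_j\mid x_Z)$. By faithfulness of the environments, $Z$ $d$-separates $j$ from each $e\in\cE_j$ in the augmented graph. Let the node $e$ be a fair coin that switches the variables in $I_e$ between their original mechanisms and a given perfect intervention. This model is Markov to the augmented graph, so $X_j$ is independent of the coin given $X_Z$. Hence $P$ and the perfect intervention share a version of the conditional law. As $p>0$, this version is $\kappa$.

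(ii) The condition that $\kappa$ fits $R$ reads $r(x_j,x_Z)=\kappa(x_j\mid x_Z)\,r(x_Z)$, which is linear in $R$. Every perfect intervention on $I$ is a mixture of the interventions $\Do(x_I)$.

(iii) Let $\Theta$ be either the set of all choices of shifts for all environments, or the set of all perfect choices. For $a=(j,Z,e,e')$ with distinct $e,e'\in\cE_j$, and for $\theta\in\Theta$, put
\[
F_a(\theta,x)=p^e(x_j,x_Z)\,p^{e'}(x_Z)-p^{e'}(x_j,x_Z)\,p^e(x_Z).
\]
Call $a$ \emph{breakable} if $F_a(\theta^a,\cdot)$ is not almost everywhere zero for some $\theta^a\in\Theta$. Call $\theta$ \emph{good} if its shifts are strictly positive and $F_a(\theta,\cdot)$ is not almost everywhere zero for any breakable $a$.

A good $\theta$ is generic. To see this, let $\kappa$ fit all environments in $\cE_j$, and let $e\in\cE_j$. If $\cE_j=\{e\}$, the hypothesis gives $I_e=\emptyset$ and there is nothing to prove. Otherwise pick $e'\in\cE_j\setminus\{e\}$ and let $a=(j,Z,e,e')$. Then $F_a(\theta,\cdot)=0$, so $a$ is not breakable. Therefore $F_a$ still vanishes after the shifts of $e$ are replaced by arbitrary perfect ones. Dividing by $p^{e'}(x_Z)>0$ shows that $\kappa=p^{e'}(x_j\mid x_Z)$ fits this perfect intervention.

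On finite spaces, $\Theta$ is a product of simplices. For breakable $a$, some $F_a(\cdot,x)$ is a polynomial that does not vanish identically on $\Theta$, so its zero set is null. Hence almost every $\theta$ is good.

On general spaces, take a strictly positive $\theta^0\in\Theta$. For $t$ in the probability simplex, form the mixture $\theta(t)=t_0\theta^0+\sum_a t_a\theta^a$ shift by shift, where $a$ runs over the finitely many breakable tuples. Then $\theta(t)\in\Theta$, and $F_a(\theta(t),x)$ is a polynomial in $t$ for almost every $x$. It is nonzero at the vertex $t_a=1$ for all $x$ in a set of positive measure. By Fubini's theorem, $\theta(t)$ is good for almost every $t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:kernel}}
\begin{proof}
Fix a topological order of $G_Q$, and let $W_j$ be the set of predecessors of $j$. Since $\ikl=0$, the mechanism $q_j$, viewed as a conditional density given $x_{W_j}$, fits $P^e$ for every $e\in\cE_j$.

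Let $I\in\cI$ and $S=V\setminus I$. Choose positive densities $\nu_i$ for $i\in I$, and let $R$ have density $\nu_Ip_S$. The marginal density of $X_I$ is $\nu_I$, and the conditional density of $X_S$ given $X_I$ is $p_S$. Conditioning $R$ on $\{X_I\in D\}$, for a product set $D$ of positive probability, gives another perfect intervention on $I$. By genericity, $q_j$ fits it for every $j\in S$. Thus, for all measurable sets $D'$, $L$ and all product sets $D$,
\[
\Ex_R\Big[\mathbf 1\{X_I\in D,\ X_{W_j}\in D'\}\,\Big(\mathbf 1\{X_j\in L\}-\int_L q_j(x_j\mid X_{W_j})\,dx_j\Big)\Big]=0 .
\]
The events in the first indicator are closed under intersection and generate the $\sigma$-algebra of $X_{I\cup W_j}$. So $q_j$ is the conditional density of $X_j$ given $X_{I\cup W_j}$ under $R$. By the chain rule over $j\in S$, the conditional density of $X_S$ given $X_I$ is $q_S$. Hence $p_S=q_S$.
\end{proof}

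\subsection{Proof of Theorem~\ref{thm:blocks}}
We first show that the dependence of a mechanism on a parent cannot be cancelled by the mechanisms of third variables.

\begin{lemma}\label{lem:peel}
Let $(q_u)$ be an ordered system, let $v\in V$, and let $n_u\in\{-1,0,1\}$ for $u\ne v$. If $F=\prod_{u\neq v}q_u^{n_u}$ is free of $x_v$, then so is every $q_u$ with $n_u\ne0$.
\end{lemma}
\begin{proof}
Let $u$ be the last variable with $n_u\neq0$. Replacing $F$ by $1/F$ if necessary, assume $n_u=1$. Then $F=q_uF'$, where $F'$ does not involve $x_u$. Hence $F'=\int F\,dx_u$ is free of $x_v$, and so is $q_u=F/F'$. Now apply induction to $F'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
Let $\mathcal S=\{V\setminus I:I\in\cI\}$. Every $S\in\mathcal S$ is a union of blocks. If \eqref{eq:blocks} holds, then $p_S=q_S$ for these sets. Each perfect intervention on $\sP$ with a target in $\cI$ then equals the same intervention on $\sQ$, which proves the converse statement.

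For the direct statement, Lemma~\ref{lem:kernel} gives $p_S=q_S$ for all $S\in\mathcal S$. Regard both models as ordered systems. We transform $(q_j)$ into $(p_j)$ by steps that leave every block product $q_B$, and hence every $q_S$, unchanged. This will prove \eqref{eq:blocks}.

Suppose that a nonempty set $A$ is an initial segment of both orders, and that the orders and the mechanisms coincide outside $A$. At the start this holds for $A=V$. Cancelling common factors gives
\begin{equation}\label{eq:restricted}
p_{S\cap A}=q_{S\cap A}\qquad(S\in\mathcal S).
\end{equation}
Let $v$ be the last element of $A$ in the order of $(p_j)$. Then $p_u$ is free of $x_v$ for all $u\in A\setminus\{v\}$.

\emph{Claim: if $j\in A$ is not in the block of $v$, then $q_j$ is free of $x_v$.} If some $S\in\mathcal S$ contains $j$ but not $v$, then $q_{S\cap A}$ is free of $x_v$ by \eqref{eq:restricted}, and Lemma~\ref{lem:peel} applies. Suppose there is no such set. Since the design is conservative, some $S\in\mathcal S$ contains $j$, and hence also $v$. Since the signatures differ, some $T\in\mathcal S$ contains $v$ but not $j$. In the identity
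\[
\frac{q_{S\cap A}}{q_{T\cap A}}=\frac{p_{S\cap A}}{p_{T\cap A}}
\]
the factors $q_v$ and $p_v$ cancel, so the right side is free of $x_v$. On the left, $q_j$ has exponent $1$. Lemma~\ref{lem:peel} proves the claim.

Now move $v$ to the end of $A$ in the order of $(q_j)$, one position at a time. Let $j$ be its current successor. If $j$ lies in another block, the claim allows us to exchange $v$ and $j$ without changing any mechanism. If $j$ lies in the block of $v$, perform a Bayes swap. In both cases the block products and \eqref{eq:restricted} are preserved, so the claim holds again for the new system.

Once $v$ is last in $A$ in both orders, choose $S\in\mathcal S$ with $v\in S$. Integrating \eqref{eq:restricted} over $x_v$ gives $p_{(S\cap A)\setminus\{v\}}=q_{(S\cap A)\setminus\{v\}}$, and dividing gives $p_v=q_v$. We can therefore continue with $A\setminus\{v\}$ until $A$ is empty.
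\end{proof}

\subsection{Proof of Lemma~\ref{lem:witness}}
\begin{proof}
By \eqref{eq:blocks}, $P=Q$. Fix a topological order $\pi$ of $G_P$, with predecessor sets $U_i$. Call an edge of $G_Q$ \emph{backward} if its head precedes its tail in $\pi$. If there were no backward edge, $\pi$ would be topological for both graphs. Then $p_i=p(x_i\mid x_{U_i})=q_i$ for all $i$, contrary to $\sP\ne\sQ$.

Let $v$ be the $\pi$-last tail of a backward edge, and put $A=U_v\cup\{v\}$. Every edge of $G_Q$ with its tail outside $A$ points forward in $\pi$. In particular, $A$ is closed under taking parents in $G_Q$. So $G_Q$ has a topological order $\sigma$ that lists $A$ first and then follows $\pi$. A variable $u\notin A$ has the same predecessors in both orders, which gives $p_u=q_u$. Hence $p_{B\cap A}=q_{B\cap A}$ for every block $B$.

Let $j$ be the $\sigma$-first child of $v$ in $G_Q$ that lies in $A$. A longer directed path from $v$ to $j$ would stay in $A$ and begin with a child of $v$ that precedes $j$ in $\sigma$. Thus $v\to j$ is a Hasse edge. If the block $B$ of $j$ did not contain $v$, then $q_{B\cap A}=p_{B\cap A}$ would be free of $x_v$. By Lemma~\ref{lem:peel}, so would $q_j$, contradicting causal minimality. Hence $v\to j$ is not separated.

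Now let $\sQ$ be faithful. If $s\in U_t$ and $s,t$ are not adjacent in $G_P$, then $X_s$ and $X_t$ are independent given $X_{U_t\setminus\{s\}}$, so $U_t\setminus\{s\}$ $d$-separates them in $G_Q$. It follows that each of the following pairs is adjacent in $G_P$.
\begin{enumerate}
\item Every pair that is adjacent in $G_Q$.
\item Every pair $\{u,j\}$ with $u\in\pa_Q(v)\setminus\pa_Q(j)$. Both vertices lie in $U_v$, so the conditioning set omits $v$ and the path $u\to v\to j$ is open.
\item Every pair $\{u,v\}$ with $u\in\pa_Q(j)\setminus(\pa_Q(v)\cup\{v\})$. Here $u\in U_v$, and the conditioning set $U_v\setminus\{u\}$ contains $j$, so the path $u\to j\leftarrow v$ is open.
\end{enumerate}
The pairs in 2 are not adjacent in $G_Q$, because an edge $j\to u$ would close a cycle. The pairs in 3 are not adjacent in $G_Q$, because an edge $v\to u$ would give a second path from $v$ to $j$. All the listed pairs are distinct, so $|G_P|\ge|G_Q|+\cost(v\to j)$.
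\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Assume (b), and let $\sP$ and the environments be as in (a). If $\sP=\sQ$, the divergence vanishes. If the divergence vanishes, Theorem~\ref{thm:blocks} gives \eqref{eq:blocks}. Were $\sP\neq\sQ$, Lemma~\ref{lem:witness} would give an unseparated Hasse edge of cost at most $k$, contradicting (b).

Now suppose that (b) fails. We construct $\sP\ne\sQ$ with $|G_P|\le|G_Q|+k$ and $p_{V\setminus I}=q_{V\setminus I}$ for all $I\in\cI$.

If some $j$ lies in every target, choose a positive density $\nu\neq q_j$ on $\mathcal X_j$. Put $p_j=(q_j+\nu)/2$ and keep the other mechanisms. This model has the same graph as $\sQ$ and the required properties.

Otherwise there is an unseparated Hasse edge $i\to j$ of cost at most $k$. The proper ancestors of $j$ other than $i$ include no descendant of $i$, so they form a set that is closed under taking parents. This set contains $K=(\pa_Q(i)\cup\pa_Q(j))\setminus\{i\}$. Listing it first gives a topological order in which $j$ immediately follows $i$. Perform the Bayes swap and delete idle edges to obtain $\sP$. Then $\pa_P(j)\subseteq K$ and $\pa_P(i)\subseteq K\cup\{j\}$, so $\sP\ne\sQ$ and
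\[
|G_P|-|G_Q|\le 2|K|-|\pa_Q(i)|-|\pa_Q(j)\setminus\{i\}|=\cost(i\to j)\le k .
\]
Since $p_ip_j=q_iq_j$ and each target contains both or neither of $i$ and $j$, we have $p_{V\setminus I}=q_{V\setminus I}$ for all $I\in\cI$.

In either case the models agree under every perfect intervention on every $I\in\cI$, which is the last assertion of the theorem. Take two environments for each target, so that no $\cE_j$ is a singleton. By Lemma~\ref{lem:generic}(iii), their shifts can be chosen perfect and generic for $\sP$. Then $\ikl=0$, and (a) fails.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:faithful}}
\begin{proof}
If $\ikl=0$, the observational environment gives $P=Q$. Two faithful models with the same distribution have the same skeleton, so $|G_P|=|G_Q|$. The design is conservative, and the environments are generic by Lemma~\ref{lem:generic}(i). Theorem~\ref{thm:main} with $k=0$ gives $\sP=\sQ$.

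Let $i\to j$ be covered, so that the paths in (i) and (ii) both avoid $\pa_Q(i)$. In case (i) the path has length zero, so $i\in I_e$ and $j\notin I_e$. In case (ii), a path of positive length could only be $i\to j$, which is excluded by $i\notin I_e$. So $j\in I_e$. In both cases the edge is separated.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable}}
\begin{proof}[Proof of (i)]
We write $\lesssim$ for inequality up to a factor that depends only on $b$ and $\Delta$, and $\|\cdot\|$ for the $\ell_1$ norm. For probability vectors we use Pinsker's inequality $\|\mu-\nu\|^2\le2\KL(\mu\Vert\nu)$. We also use the $\chi^2$ bound $\KL(\mu\Vert\nu)\le\|\mu-\nu\|^2/b$, valid when all entries of $\nu$ are at least $b$. Put $\varepsilon=|\cI|\cdot\ikl$. Since $\Dall\le1$, we may assume by enlarging $C$ that
\begin{equation}\label{eq:small}
\varepsilon\le b^{2\Delta+2}/32 .
\end{equation}

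Fix topological orders $\pi$ of $G_P$ and $\sigma$ of $G_Q$, with predecessor sets $U_i$ and $W_i$ respectively. For $I\in\cI$ let $R^I=\lambda_Ip_{V\setminus I}$. Put $p_i^I=q_i^I=\lambda_i$ for $i\in I$, and $p_i^I=p_i$, $q_i^I=q_i$ for $i\notin I$. We regard these as probability vectors on $\mathcal X_i$ that depend on the other variables. All their entries are at least $b$. Expectations refer to the distribution $R^I$ under consideration. Define
\[
\varepsilon_j^I=\Ex\,\KL\big(R^I(X_j\mid X_{W_j})\,\Vert\,q_j^I\big),\qquad \varepsilon_j=\sum_{I\in\cI}\varepsilon_j^I .
\]
By \eqref{eq:randomized} and the chain rule along $\sigma$, $\sum_j\varepsilon_j=\varepsilon$. The tower property, together with the inequalities of Jensen and Pinsker, gives
\begin{align}
R^I(X_i\mid X_Y)&=\Ex[p_i^I\mid X_Y] &&\text{for }Y\subseteq U_i,\label{eq:Pside}\\
\Ex\big\|R^I(X_j\mid X_Y)-\Ex[q_j^I\mid X_Y]\big\|&\le\sqrt{2\varepsilon_j^I} &&\text{for }Y\subseteq W_j.\label{eq:Qside}
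\end{align}
By \eqref{eq:Pside} and the chain rule along $\pi$, every assignment to $r$ variables has probability at least $b^r$ under $R^I$.

\medskip\noindent\emph{Step 1: the matrix of inversions.}
Call $(i,j)$ an \emph{inversion} if $i\in W_j$ and $j\in U_i$. Doubly indexed quantities are summed over inversions only. Put $Z_{ij}=U_i\cap W_j$, also for $i=j$. For an inversion, let
\[
M_{ij}^I=\MI(X_i;X_j\mid X_{Z_{ij}})
\]
be the conditional mutual information under $R^I$. Let $\alpha_{ij}$ be the largest $\ell_1$ change of $p_i$ caused by changing $x_j$ alone, and let $\beta_{ij}$ be the largest $\ell_1$ change of $q_j$ caused by changing $x_i$ alone. Put $\alpha_i=\sum_j\alpha_{ij}$ and $\beta_j=\sum_i\beta_{ij}$. Note that $\alpha_{ij}=0$ unless $j\in\pa_P(i)$, and $\beta_{ij}=0$ unless $i\in\pa_Q(j)$.

Let $\bar p_i$ be $p_i$ with the coordinates in $U_i\setminus W_i$ frozen at arbitrary values. Let $\bar q_j$ be $q_j$ with the coordinates in $W_j\setminus U_j$ frozen. Then $\bar p_i$ depends only on $x_{Z_{ii}}$, $\bar q_j$ depends only on $x_{Z_{jj}}$, and everywhere $\|p_i-\bar p_i\|\le\alpha_i$ and $\|q_j-\bar q_j\|\le\beta_j$.

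For fixed $i$, the inversions $(i,j)$ are those with $j\in U_i\setminus W_i$. If $j_1,j_2,\dots$ lists this set in the order $\sigma$, then $Z_{ij_t}=Z_{ii}\cup\{j_1,\dots,j_{t-1}\}$. For fixed $j$, the same holds with $W_j\setminus U_j$ listed in the order $\pi$. The chain rule for mutual information yields
\[
\sum_jM_{ij}^I=\MI(X_i;X_{U_i\setminus W_i}\mid X_{Z_{ii}}),\qquad
\sum_iM_{ij}^I=\MI(X_j;X_{W_j\setminus U_j}\mid X_{Z_{jj}}).
\]
Any conditional distribution $\kappa(\cdot\mid X_Z)$ satisfies $\MI(X_i;X_Y\mid X_Z)\le\Ex\,\KL(R^I(X_i\mid X_Y,X_Z)\Vert\kappa)$. We take $\kappa$ uniform for a targeted variable, and $\kappa=\bar p_i$ or $\kappa=\bar q_j$ otherwise. This gives
\begin{equation}\label{eq:sums}
\sum_jM_{ij}^I\le\begin{cases}0,&i\in I,\\ \alpha_i^2/b,&i\notin I,\end{cases}
\qquad\qquad
\sum_iM_{ij}^I\le\begin{cases}\varepsilon_j^I,&j\in I,\\ (4\varepsilon_j^I+2\beta_j^2)/b,&j\notin I.\end{cases}
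\end{equation}
In the last case we used the $\chi^2$ bound, the inequality $\|\mu-\bar q_j\|^2\le2\|\mu-q_j\|^2+2\beta_j^2$, and Pinsker's inequality.

\medskip\noindent\emph{Step 2: from information back to mechanisms.}
We claim that every inversion $(i,j)$ satisfies
\begin{align}
\beta_{ij}&\le2\sum_{i'\text{ after }i\text{ in }\pi}\beta_{i'j}+b^{-\Delta-1}\Big(\sqrt{2M_{ij}^I}+\sqrt{2\varepsilon_j^I}\Big)&&\text{if }j\notin I,\label{eq:beta}\\
\alpha_{ij}&\le2\sum_{j'\text{ after }j\text{ in }\sigma}\alpha_{ij'}+4b^{-\Delta-1}\sqrt{2M_{ij}^I}&&\text{if }i\notin I.\label{eq:alpha}
\end{align}
Write $Z=Z_{ij}$ and $R=R^I$.

For \eqref{eq:beta}, let $\eta$ denote the sum over $i'$. Let $x\neq x'$ differ only in coordinate $i$ and attain $\beta_{ij}$. Let $D$ be the set of values $z$ of $X_Z$ that agree with $x$ on $\pa_Q(j)\cap Z$. Then $R(D)\ge b^\Delta$. Every parent $i'$ of $j$ in $G_Q$ outside $Z\cup\{i\}$ comes after $i$ in $\pi$, so $(i',j)$ is an inversion counted in $\eta$. For $z\in D$, the vector $g(z,s)=\Ex[q_j\mid X_Z=z,X_i=s]$ is therefore within $\eta$ of $q_j(\cdot\mid x)$ when $s=x_i$, and within $\eta$ of $q_j(\cdot\mid x')$ when $s=x_i'$. With $\delta(z,s)=\|g(z,s)-R(X_j\mid z)\|$, the triangle inequality gives
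\[
\delta(z,x_i)+\delta(z,x_i')\ge\beta_{ij}-2\eta\qquad(z\in D).
\]
By \eqref{eq:Pside}, $R(X_i=s\mid z)\ge b$ for all $s$. Hence $\Ex\,\delta(X_Z,X_i)\ge b^{\Delta+1}(\beta_{ij}-2\eta)$. On the other hand, \eqref{eq:Qside} with $Y=Z\cup\{i\}$ and Pinsker's inequality give
\[
\Ex\,\delta(X_Z,X_i)\le\sqrt{2\varepsilon_j^I}+\Ex\|R(X_j\mid X_Z,X_i)-R(X_j\mid X_Z)\|\le\sqrt{2\varepsilon_j^I}+\sqrt{2M_{ij}^I}.
\]
This proves \eqref{eq:beta}.

For \eqref{eq:alpha}, let $\eta$ denote the sum over $j'$. Let $x\ne x'$ differ only in coordinate $j$ and attain $\alpha_{ij}$, and let $D$ be the set of $z$ that agree with $x$ on $\pa_P(i)\cap Z$. Again $R(D)\ge b^\Delta$. Every parent $j'$ of $i$ in $G_P$ outside $Z\cup\{j\}$ comes after $j$ in $\sigma$, so $(i,j')$ is an inversion counted in $\eta$. Put $\delta(z,s)=\|R(X_i\mid z,X_j=s)-R(X_i\mid z)\|$. By \eqref{eq:Pside} with $Y=Z\cup\{j\}$, we have $\delta(z,x_j)+\delta(z,x_j')\ge\alpha_{ij}-2\eta$ for $z\in D$.

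By \eqref{eq:Qside}, Markov's inequality and \eqref{eq:small}, the values $z$ with $\|R(X_j\mid z)-\Ex[q_j^I\mid z]\|>b/2$ have total probability at most $2\sqrt{2\varepsilon}/b\le b^\Delta/2$. For all other $z$, every entry of $R(X_j\mid z)$ is at least $b/2$. Therefore
\[
\sqrt{2M_{ij}^I}\ \ge\ \Ex\,\delta(X_Z,X_j)\ \ge\ \frac{b^\Delta}2\cdot\frac b2\,(\alpha_{ij}-2\eta),
\]
which is \eqref{eq:alpha}.

For fixed $j$, list the at most $\Delta$ parents $i\in\pa_Q(j)$ that form an inversion $(i,j)$ in the order $\pi$. By \eqref{eq:beta}, each tail sum of the $\beta_{ij}$ is at most three times the next tail sum plus the last term of \eqref{eq:beta}. So $\beta_j$ is at most $3^\Delta$ times the sum of these last terms. The same argument applies to $\alpha_i$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:local}
\beta_j^2\lesssim\varepsilon_j+\sum_{i\in\pa_Q(j)}M_{ij}^{I(i,j)},\qquad
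\alpha_i^2\lesssim\sum_{j\in\pa_P(i)}M_{ij}^{J(i,j)},
\end{equation}
for any choice of targets $I(i,j)\not\ni j$ and $J(i,j)\not\ni i$ in $\cI$.

\medskip\noindent\emph{Step 3: induction over signatures.}
Let $\cI_0\subseteq\cI$ consist of $c$ targets with empty intersection. Let $\ell(i)\in\{1,\dots,h\}$ be the size of a longest chain of distinct signatures whose largest element is $\sig(i)$. Put
\[
\mathsf A_r=\sum_{\ell(i)\le r}\alpha_i^2,\qquad \mathsf B_r=\sum_{\ell(j)\le r}\beta_j^2,
\]
so that $\mathsf A_0=0$.

Consider an inversion $(i,j)$ with $i\in\pa_Q(j)$. If some target contains $i$ but not $j$, take it as $I(i,j)$. The corresponding term in \eqref{eq:local} then vanishes by \eqref{eq:sums}. Otherwise $\sig(i)\subseteq\sig(j)$. The inclusion is strict because the edge is separated, so $\ell(i)<\ell(j)$. In this case take $I(i,j)\in\cI_0$ not containing $j$. Summing \eqref{eq:local} and using \eqref{eq:sums}, we obtain
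\[
\mathsf B_r\lesssim\varepsilon+\sum_{I\in\cI_0}\ \sum_{i:\,\ell(i)\le r-1}\ \sum_jM_{ij}^I\ \lesssim\ \varepsilon+c\,\mathsf A_{r-1}.
\]
Next consider an inversion $(i,j)$ with $j\in\pa_P(i)$. If some target contains $j$ but not $i$, take it as $J(i,j)$. Otherwise $\sig(j)\subseteq\sig(i)$, so $\ell(j)\le\ell(i)$. In this case take $J(i,j)\in\cI_0$ not containing $i$. It does not contain $j$ either. Summing \eqref{eq:local} and using \eqref{eq:sums} again,
\[
\mathsf A_r\lesssim\sum_{I\in\cI}\ \sum_{j\in I}\ \sum_iM_{ij}^I+\sum_{I\in\cI_0}\ \sum_{j\notin I:\,\ell(j)\le r}\ \sum_iM_{ij}^I\ \lesssim\ \varepsilon+c\,\mathsf B_r .
\]
Thus there is $C_0=C_0(b,\Delta)\ge1$ with $\varepsilon+\mathsf B_r\le C_0c\,(\varepsilon+\mathsf A_{r-1})$ and $\varepsilon+\mathsf A_r\le C_0c\,(\varepsilon+\mathsf B_r)$ for $1\le r\le h$. By induction,
\begin{equation}\label{eq:total}
\sum_i\alpha_i^2\le(C_0c)^{2h}\varepsilon,\qquad\sum_j\beta_j^2\le(C_0c)^{2h}\varepsilon .
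\end{equation}

\medskip\noindent\emph{Step 4: all interventions.}
Let $\gamma_i=\max_x\|q_i(\cdot\mid x)-\bar p_i(\cdot\mid x)\|$, and let $x$ attain the maximum. Choose $I\in\cI$ with $i\notin I$. The values $z$ of $X_{Z_{ii}}$ that agree with $x$ on $(\pa_P(i)\cup\pa_Q(i))\cap Z_{ii}$ have total probability at least $b^{2\Delta}$. For such $z$, the vector $R^I(X_i\mid z)=\Ex[p_i\mid z]$ is within $\alpha_i$ of $\bar p_i(\cdot\mid x)$, and $\Ex[q_i\mid z]$ is within $\beta_i$ of $q_i(\cdot\mid x)$. By \eqref{eq:Qside},
\begin{equation}\label{eq:gamma}
\gamma_i\le\alpha_i+\beta_i+b^{-2\Delta}\sqrt{2\varepsilon_i}.
\end{equation}
Fix $T$ and $x_T$. Let $\bar P$ be the distribution in which $X_T=x_T$ and the other variables have density $\prod_{i\notin T}\bar p_i$. Each $\bar p_i$ conditions only on variables that precede $i$ in both orders. We may therefore apply the chain rule along $\pi$ and along $\sigma$ respectively. With the $\chi^2$ bound, this gives
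\[
\KL(P^{\Do(x_T)}\Vert\bar P)\le\frac1b\sum_i\alpha_i^2,\qquad
\KL(Q^{\Do(x_T)}\Vert\bar P)\le\frac1b\sum_i\gamma_i^2 .
\]
Pinsker's inequality and the triangle inequality, followed by \eqref{eq:total} and \eqref{eq:gamma}, yield
\[
\Dall(\sP,\sQ)^2\le\frac1b\sum_i(\alpha_i^2+\gamma_i^2)\lesssim(C_0c)^{2h}\varepsilon .
\]
Since $h\ge1$, the remaining factor can be absorbed into $C$.
\end{proof}

\begin{proof}[Proof of (ii)]
We first construct $\sP$ and a limit model $\sQ_0$ whose graph is a subgraph of $G$. All mechanisms not mentioned are uniform.

If some $j$ lies in every target, let $\sQ_0$ be uniform, and let $p_j$ be a nonuniform distribution on $\mathcal X_j$ with entries above $b$. Then $P\neq Q_0$.

Otherwise let $i\to j$ be an unseparated edge of $G$. Choose nonzero functions $\varphi$ on $\mathcal X_i$ and $\psi$ on $\mathcal X_j$, each summing to zero. Put $f=1+t\,\varphi(x_i)\psi(x_j)$, with $t>0$ so small that $\lambda_if>b$ and $\lambda_jf>b$. Let $\sQ_0$ have the single edge $i\to j$, with mechanism $\lambda_jf$ at $j$. Let $\sP$ have the single edge $j\to i$, with mechanism $\lambda_if$ at $i$. The product of the mechanisms at $i$ and $j$ is the same in both models. Under $\Do(x_i)$ with $\varphi(x_i)\ne0$, however, $X_j$ is uniform in $\sP$ and not in $\sQ_0$.

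In both cases $\IKL(\sP_\cE\Vert\sQ_0)=0$ by \eqref{eq:randomized}, while $\Dall(\sP,\sQ_0)>0$. Among all mechanisms compatible with $G$, those that depend on every parent are dense. The mechanisms of $\sQ_0$ are strictly larger than $b$. So there are models $\sQ_n\in\mathcal M(b,\Delta)$ with graph exactly $G$ whose mechanisms converge to those of $\sQ_0$. Both \eqref{eq:randomized} and $\Dall$ are continuous in positive mechanisms, which completes the proof.
\end{proof}

\end{document}
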